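# Beyond the Slater Margin: The Sample Complexity of Safe Offline RL with Known Budget-Conditioned Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe offline reinforcement learning must return a policy that meets its cost constraints exactly. The standard sample bounds grow as the inverse square of the Slater margin, and so become vacuous for stringent safety requirements. Budget-conditioned reachability proposes to settle safety first, without reference to the reward. We determine what this knowledge is worth in finite-horizon constrained MDPs with $N$ constraints, known rewards and costs, and a realizable class of transition models. *First*, we define a scale-free *relative margin* $\rho\in(0,1]$, which can equal one when the Slater margin is arbitrarily small. *Second*, we bound the data needed to learn an exactly feasible, $\varepsilon$-optimal policy under single-policy coverage. Apart from horizon, coverage and model-complexity factors, $N/\varepsilon^2$ samples suffice if the cost critics are known and share a safest action in every state. In general, $N/(\rho^2\varepsilon^3)$ suffice if the safety dynamics are known, and $\tilde O(N^2/(\rho^2\varepsilon^4))$ if only the joint budget-conditioned safety sets are known. *Finally*, these exponents of $\rho$ and $\varepsilon$ are optimal among bounds that do not depend on the size of the costs. With only one known critic per constraint, no such bound exists in general, even for $N=2$. The results are statistical, and the algorithm is not computationally efficient.

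## 1 Introduction

Constrained Markov decision processes (CMDPs) model agents that pursue a reward while keeping several expected costs within budget (Altman 1999). When exploration is dangerous, the policy must be learned from logged data. Exact feasibility is then expensive. If the best policy for safety clears the constraints by a margin $\zeta$, the worst-case sample size grows as $\zeta^{-2}$ (Vaswani, Yang, and Szepesvári 2022). A limit of $10^{-6}$ on a failure probability already forces $\zeta\le10^{-6}$.

Brahmanage and Kumar (2026) propose to separate the two objectives. They first compute which states and actions remain safe under each budget, and then learn to maximize reward. Their scheme is safe for one constraint with an exact critic, but it can lose reward under stochastic dynamics. This leaves the main question about such a separation open: *once the safety problem is solved, how much data does the constrained problem still need?*

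**Approach overview.** We represent safety knowledge as a property shared by all candidate models. We then show that every feasible policy has a nearly equally rewarding variant whose cost barely changes across the models that fit the data. The learner can find such a variant by planning against all of these models. The price depends on the shape of the set of feasible budgets and is independent of its scale.

**Related work.** The $\zeta^{-2}\varepsilon^{-2}$ rate is optimal with a generative model (Vaswani, Yang, and Szepesvári 2022) and is attained with online data (Liu, Li, and Yang 2025). The margin also enters offline guarantees (Chen, Zhang, and Wen 2022) and safe-exploration bounds (Kitamura et al. 2025; Zuo and Stradi 2026). Stradi et al. (2025) remove it by permitting violations.

The closest result is that of Lu (2026), who confines the margin-dependent cost to the factors that influence a constraint through the dynamics or through the policy. If a policy reads the whole state when choosing cost-relevant actions, this includes every factor. Our bounds allow such policies.

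A known safety model is the usual premise of shielding (Alshiekh et al. 2018). For probabilistic constraints, shields cannot always be both safe and fully permissive (Heck et al. 2026). Cost advantages were used for safety interventions by Wagener, Boots, and Cheng (2021). Our algorithm is a constrained form of the model-based pessimism of Uehara and Sun (2022). What is new is its analysis, the relative margin, and the lower bounds.

**Contributions.**

- We define the **relative margin** $\rho$. It equals one whenever a single policy minimizes all expected costs, for example when the agent may decline the mission.
- We prove the bounds in the table below. None involves $\zeta$ or the size of the costs.
- With known safety dynamics and fixed $N\ge2$, we prove the lower bound $\rho^{-2}\varepsilon^{-3}$ for **every** set of feasible budgets. In this sense $\rho$ is the correct replacement for the Slater margin.
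- When the safety dynamics are learned from a separate simulator, we show that $\zeta$ affects only the number of calls to that simulator.

| Known in advance | Sufficient | Necessary |
|---|---|---|
| Cost critics with a common safest action | $N/\varepsilon^2$ | $N/\varepsilon^2$ |
| Safety dynamics, $N\ge2$ | $N/(\rho^2\varepsilon^3)$ | $N/(\rho^2\varepsilon^3)$ |
| Joint safety sets, $N\ge2$ | $N^2\log^2(1/\varepsilon)/(\rho^2\varepsilon^4)$ | $1/(\rho^2\varepsilon^4)$ |
| One critic per constraint, $N\ge2$ | none | unbounded, even at $\rho=1$ |

*Sample sizes that hold uniformly over the size of the costs. Horizon, coverage, confidence and model-complexity factors are omitted.*

## 2 Preliminaries

### 2.1 Constrained Markov Decision Process

A CMDP has finite sets of states $S$ and actions $A$, a horizon $H$, an initial state $s_1$ and unknown transitions $T=(T_h)$. The rewards $r_h(s,a)\ge0$ and cost vectors $c_h(s,a)\in\mathbb R_+^N$ are known. Rewards sum to at most one along any sequence of $H$ state–action pairs. We assume no bound on the costs.

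Policies may be randomized and history-dependent. A *mixture* draws one policy at the start of the episode. In a model $T'$, a policy $\pi$ has trajectory law $P^\pi_{T'}$, expected total reward $J_R^{T'}(\pi)$ and expected total cost $J_C^{T'}(\pi)$. We omit the superscript for the true model.

Given a budget vector $\delta$, a policy is *feasible* if $J_C(\pi)\le\delta$ coordinatewise. We assume that the Slater margin

$$\zeta:=\max\{t:\ J_C(\pi)\le\delta-t\mathbf 1\text{ for some }\pi\}$$

is positive, but it may be arbitrarily small.

**Learning from offline data.** The learner knows a class $\mathcal T$ containing $T$. For each step $h$ it receives $n$ independent transitions with $(s,a)\sim\mu_h$ and $s'\sim T_h(\cdot\mid s,a)$. Data from different steps may be dependent, as they are in logged trajectories. The coverage coefficient of $\pi$ is

$$C^\pi:=\max_{h,s,a}\ P_T^\pi(s_h=s,\ a_h=a)/\mu_h(s,a),\qquad 0/0:=0.$$

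We compare distributions by the Hellinger distance, $d(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. For any function $Y$,

$$|\mathbb E_QY-\mathbb E_PY|\le d(P,Q)\,(\max Y-\min Y),\tag{1}$$

$$|\mathbb E_QY-\mathbb E_PY|\le 2d(P,Q)\sqrt{\mathbb E_PY^2}+d(P,Q)^2\|Y\|_\infty .\tag{2}$$

The first holds because $d$ dominates total variation. The second follows from Cauchy–Schwarz and the identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$.

### 2.2 Cost Critics

For $\lambda\in\mathbb R_+^N$, let $Q_h^\lambda$ and $V_h^\lambda$ be the optimal value functions for minimizing $\lambda\cdot c$. We call $x_h^\lambda:=Q_h^\lambda-V_h^\lambda\ge0$ the *charge* of an action. The performance difference identity (Kakade and Langford 2002) gives

$$\lambda\cdot J_C(\pi)=V_1^\lambda(s_1)+\mathbb E_\pi\sum_hx_h^\lambda(s_h,a_h),\tag{3}$$

and likewise from any step and state. The soft budget tracking of Brahmanage and Kumar (2026) amounts to bounding the sum of charges on every trajectory. The CMDP bounds only its expectation.

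## 3 Reachability and the Relative Margin

**Intuition.** Charges are nonnegative, so a policy that nearly minimizes a cost rarely pays a large charge. A small margin then comes with small fluctuations, and only their ratio matters. With several constraints, a feasible policy can fluctuate widely by trading one cost against another. The relative margin measures the room for such trades.

### 3.1 Joint Safety Sets

**Definition 3.1 (Feasible Budgets).** Let $\mathcal B_h(s,a)$ be the set of vectors $y$ such that some policy starting with $(s,a)$ at step $h$ has expected remaining cost at most $y$. Let

$$\mathcal B:=\{y:\ J_C(\pi)\le y\text{ for some }\pi\}.$$

These are the achievable sets of a multi-objective MDP (Chatterjee, Majumdar, and Henzinger 2006). Each is a polytope plus $\mathbb R_+^N$. For $N=1$, the set $\{a:\delta\in\mathcal B_h(s,a)\}$ is the persistent safe action set of Brahmanage and Kumar (2026).

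**Definition 3.2 (Levels of Safety Knowledge).** The class $\mathcal T$ has

- **known critics** if all its models share the critics $Q^{e_1},\dots,Q^{e_N}$, where $e_j$ is the $j$-th unit vector;
- **known safety sets** if all its models share every $\mathcal B_h(s,a)$;
- **known safety dynamics** if there is a map $s\mapsto z(s)\in Z$ such that costs depend only on $(h,z,a)$, and in every model the law of $z(s')$ given $(s,a)$ is the same kernel $T^Z_h(\cdot\mid z(s),a)$.

The critics are **aligned** if, at every step and state, one action minimizes all $N$ of them.

Each level implies the preceding one. Backward induction computes the safety sets from $T^Z$, and $Q_h^\lambda(s,a)=\min\{\lambda\cdot y:y\in\mathcal B_h(s,a)\}$. Alignment is automatic for $N=1$. The first level is the information used in the multiple-cost extension of Brahmanage and Kumar (2026).

**Lemma 3.3 (Policies with Known Cost).** Suppose the safety sets are known.

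1. For each $\lambda\ge0$ there is a deterministic Markov *fallback* $b^\lambda$ that minimizes expected $\lambda\cdot c$ from every step and state. Its vector cost functions $\mathbf q_h(s,a)$ and $\mathbf v_h(s)$ are the same in all models.
2. For each $y\in\mathcal B$, some mixture of fallbacks has cost at most $y$ in all models.

*Proof.* Order vectors lexicographically by $(\lambda\cdot y,y_1,\dots,y_N)$. This total order respects sums and positive scalings, so backward induction produces an optimal policy. Adding a nonnegative vector never lowers a vector in this order. Hence $\mathbf q_h(s,a)$ is the least element of $\mathcal B_h(s,a)$, which all models share. Break ties by a fixed order on actions.

For the second part, each vertex of $\mathcal B$ uniquely minimizes some $\lambda\ge0$, and so is the cost of $b^\lambda$. Every point of $\mathcal B$ dominates a convex combination of vertices. ∎

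### 3.2 The Relative Margin

**Definition 3.4 (Relative Margin).** Set

$$w_j:=\max\{v_j:\ \delta+v\in\mathcal B,\ \delta-v\in\mathcal B\},\qquad \rho:=\max\{t:\ \delta-tw\in\mathcal B\}.$$

Thus $w_j$ is the amount by which budget $j$ can be lowered in half of the episodes while the average budget remains $\delta$. It is a half-width of the Macbeath region of $\mathcal B$ at $\delta$ (Macbeath 1952), and $\rho$ is the Slater margin measured in these units.

Three properties follow directly.

- Rescaling any cost together with its budget leaves $\rho$ unchanged.
- We have $0<w_j\le\delta_j$ and $\zeta/\max_j\delta_j\le\rho\le1$.
- If one policy minimizes all $N$ expected costs from $s_1$, then $\mathcal B$ is a translated orthant and $\rho=1$.

**Lemma 3.5 (Each Cost Is a Difference of Small Charges).** For each $j$ there is $\ell_j\in\mathbb R_+^N$ such that every feasible $\pi$ satisfies

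$$\mathbb E_\pi\sum_h\big(x_h^{\ell_j+e_j}+x_h^{\ell_j}\big)(s_h,a_h)\le w_j.$$

*Proof.* The number $w_j$ is the maximum of $\delta_j-y_j$ over policy costs $y,y'$ with $y+y'\le2\delta$. Write $\Gamma(\ell)=\ell\cdot\delta-V_1^\ell(s_1)$. Linear programming duality gives

$$w_j=\min_{\ell\ge0}\max_{y,y'}\big[\delta_j-y_j+\ell\cdot(2\delta-y-y')\big]=\min_{\ell\ge0}\big[\Gamma(\ell+e_j)+\Gamma(\ell)\big].$$

Let $\ell_j$ be a minimizer. By (3), the expected total of $x^\ell$ under a feasible policy is at most $\Gamma(\ell)$. ∎

### 3.3 Stabilizing a Feasible Policy

A charge with small mean can still be concentrated on events that never appear in the data. The following theorem, our main technical result, overcomes this difficulty.

**Theorem 3.6 (Stabilization).** Let $\pi$ be feasible and let $\varepsilon\in(0,1/2]$. Let $\mathcal U\subseteq\mathcal T$ satisfy $d(P^\pi_T,P^\pi_{T'})\le\eta$ for all $T'\in\mathcal U$. Assume one of the following:

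- **(a)** the critics are known and aligned, and $\eta\le\varepsilon/(6\sqrt N)$;
- **(b)** the safety dynamics are known, and $\eta\le\rho\varepsilon^{3/2}/(30\sqrt{HN})$;
- **(c)** the safety sets are known, and $\eta\le\rho\varepsilon^2/(144HNK)$, where $K=\lceil\log_2(6/\varepsilon)\rceil$.

Then a single policy $\pi^\dagger$ satisfies

$$J_C^{T'}(\pi^\dagger)\le\delta\quad\text{and}\quad J_R^{T'}(\pi^\dagger)\ge J_R(\pi)-\varepsilon\qquad\text{for all }T'\in\mathcal U.$$

The proof is in Appendices A.2–A.4. The models need to be close only along $\pi$, which is why coverage of one policy will suffice.

## 4 Safe Offline RL with Known Reachability

Fix a failure probability $\alpha\in(0,1)$. For a finite class, put $\iota=\ln(2H|\mathcal T|/\alpha)$.

> **Algorithm 1: Planning Against Plausible Models**
>
> 1. Let $\widehat{\mathcal T}$ contain the models of $\mathcal T$ whose log-likelihood at every step is within $\iota$ of the maximum for that step.
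> 2. Given $\delta$, return a policy $\hat\pi_\delta$ that maximizes $\inf_{T'\in\widehat{\mathcal T}}J_R^{T'}$, subject to $J_C^{T'}\le\delta$ for all $T'\in\widehat{\mathcal T}$.

The class may also be infinite, for example all transition kernels consistent with the safety knowledge. In that case put $\iota=|S|^2|A|\ln(n+1)+\ln(H/\alpha)$ and use the set $\widehat{\mathcal T}$ defined in Appendix A.1. The algorithm needs none of $\rho$, $\varepsilon$ or $C^\pi$ as input.

**Theorem 4.1 (Sample Complexity Without the Slater Margin).** There is an absolute constant $c_0$ with the following property. Suppose $\mathcal T$ falls under one of the three cases below. With probability at least $1-\alpha$, the policy $\hat\pi_\delta$ is feasible for every budget $\delta$ with $\zeta>0$. On the same event, for every such $\delta$, every feasible $\pi$ and every $\varepsilon\in(0,1/2]$, we have $J_R(\hat\pi_\delta)\ge J_R(\pi)-\varepsilon$ provided that

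$$n\ \ge\ c_0\,C^\pi\iota\cdot\begin{cases}\dfrac{HN}{\varepsilon^2}&\text{(a) known, aligned critics,}\\[3mm] \dfrac{H^2N}{\rho^2\varepsilon^3}&\text{(b) known safety dynamics,}\\[3mm] \dfrac{H^3N^2\log^2(1/\varepsilon)}{\rho^2\varepsilon^4}&\text{(c) known safety sets.}\end{cases}$$

The proof is in Appendix A.1. For one constraint, case (a) is within a constant factor of the bound that the same analysis gives without any constraint. For several failure probabilities with a risk-free way to decline the mission, $\rho=1$. The sample sizes in (b) and (c) are then the same however small the permitted probabilities are.

The safety dynamics need not be known exactly.

**Corollary 4.2 (Learned Safety Dynamics).** Suppose each model in $\mathcal T$ has safety dynamics for a known map $z(\cdot)$, but their kernels may differ. Suppose each total cost is at most $c_{\max}$ on every trajectory. Let $\pi$ be feasible, and let $n$ satisfy case (b) with the relative margin of the true model. Give the learner, in addition,

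$$n_Z=\tilde O\!\left(H|Z|\Big[\frac{c_{\max}^2}{\zeta^2\varepsilon^2}+\frac{HN}{\rho^2\varepsilon^3}\Big]\right)$$

draws from each row of the true safety kernel. With probability at least $1-2\alpha$, it can return a feasible policy with reward at least $J_R(\pi)-3\varepsilon$.

The proof is in Appendix A.5. The Slater margin multiplies only the size of the safety subsystem, although the policy may use the entire state.

## 5 Lower Bounds

We now give the learner $n$ samples from *every* transition row. It can use them to simulate $n$ trajectories of any behavior policy, including an optimal one. Each class below has a distinguished model $T_0$. A learner *succeeds* if two conditions hold:

- Under every model, its output is feasible with probability at least $0.9$.
- Under $T_0$, its output is feasible and $\varepsilon$-optimal with probability at least $0.9$.

**Theorem 5.1 (Necessary Sample Sizes).** Let $H=2$ and $0<\varepsilon\le1/30$.

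- **(a)** For every $N$, some class of $N+1$ models with known, aligned critics requires $n=\Omega(N/\varepsilon^2)$.
- **(b)** For every even $N$ and every $\rho\in(0,1]$, some class of $N/2+1$ models with known safety dynamics and relative margin $\rho$ requires $n=\Omega(N/(\rho^2\varepsilon^3))$.
- **(c)** Let $N\ge2$. Let $\mathcal B$ be any polytope in $\mathbb R_+^N$ plus $\mathbb R_+^N$, and let $\delta$ be any interior point. Some pair of models with known safety dynamics and feasible budget set $\mathcal B$ requires $n=\Omega(1/(N^2\rho^2\varepsilon^3))$.
- **(d)** For $N=2$ and every $\theta\in(0,1]$, some pair of models with known safety sets and $\rho\in[\theta/3,\theta]$ requires $n=\Omega(1/(\rho^2\varepsilon^4))$.
- **(e)** For $N=2$ and every $n$, there is a pair of models with known critics, both with $\rho=1$, on which no learner succeeds.

The proof is in Appendix A.6. Duplicating a constraint leaves $\rho$ unchanged, so (b), (d) and (e) extend to all $N\ge2$.

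These instances have costs that are large compared with their margins. Rescaling the costs into $[0,1]$ preserves $\rho$ and makes $\zeta$ small. There is therefore no conflict with bounds of order $c_{\max}^2/(\zeta^2\varepsilon^2)$, which take over on a fixed instance as $\varepsilon\to0$.

## 6 Conclusion

Solving the safety problem first can remove the Slater margin from the cost of offline learning. With one constraint, the optimal cost critic is enough. With several, separate critics are insufficient in general, while the joint safety sets are sufficient and the safety dynamics save a further factor of $1/\varepsilon$. In both cases the relative margin governs the sample size.

We have not determined the optimal dependence on the horizon, or on $N$ when only the safety sets are known. Attaining these rates with an efficient algorithm also remains open.

## A Theoretical Results

### A.1 From Data to Plausible Models

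The following inequality is known (Jayram 2009; Foster et al. 2024). We include a short proof with a weaker constant.

**Lemma A.1 (Hellinger Chain Rule).** For any policy $\pi$ and models $T,T'$,

$$d(P^\pi_T,P^\pi_{T'})^2\le17\,\mathbb E_{P^\pi_T}\sum_hd_h^2,\qquad d_h:=d\big(T_h(\cdot\mid s_h,a_h),T'_h(\cdot\mid s_h,a_h)\big).$$

*Proof.* Let $\xi_h=\sqrt{T'_h/T_h}$, evaluated at the realized transition. Given the past, $\xi_h-1$ has mean $-d_h^2/2$ and second moment at most $d_h^2$.

Define $\psi(0)=0$ and $\psi'(t)=\min\{1,(2-t)_+\}$. Then $\psi(1)=1$, $0\le\psi(t)\le\min\{t,3/2\}$ and $0\le t\psi'(t)\le1$. Moreover, for $t,\xi\ge0$,

$$\psi(t\xi)\ge\psi(t)+t\psi'(t)(\xi-1)-8(\xi-1)^2 .$$

For $t\le4$ this holds because $\psi'$ is 1-Lipschitz. For $t>4$, either $\xi\ge1/2$ and $\psi(t\xi)=\psi(t)$, or $8(\xi-1)^2>2$.

Iterating gives $\mathbb E\prod_h\xi_h\ge1-8.5\,\mathbb E\sum_hd_h^2$. Finally, $d(P^\pi_T,P^\pi_{T'})^2=2-2\,\mathbb E\prod_h\xi_h$. ∎

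**Proof of Theorem 4.1.** Let $D_h(T')=\mathbb E_{(s,a)\sim\mu_h}d(T_h(\cdot\mid s,a),T'_h(\cdot\mid s,a))^2$. We claim that, with probability at least $1-\alpha$,

$$T\in\widehat{\mathcal T}\quad\text{and}\quad D_h(T')\le16\iota/n\ \text{ for all }h\text{ and }T'\in\widehat{\mathcal T}.\tag{4}$$

*Finite classes.* Let $\Lambda$ be the likelihood ratio of $T'$ to $T$ at step $h$. Then $\mathbb E\Lambda\le1$ and $\mathbb E\sqrt\Lambda\le e^{-nD_h(T')/2}$. Markov's inequality and a union bound give, for all $h$ and $T'$,

$$\ln\Lambda\le\iota,\qquad \ln\Lambda\le2\iota-nD_h(T').$$

The first inequality puts $T$ in $\widehat{\mathcal T}$. Members of $\widehat{\mathcal T}$ have $\ln\Lambda\ge-\iota$, so the second gives $D_h(T')\le3\iota/n$.

*Arbitrary classes.* The empirical law $\hat P$ of $n$ draws from a law $P$ on $m$ points satisfies

$$\Pr\big(\mathrm{KL}(\hat P\|P)>t\big)\le(n+1)^me^{-nt}\tag{5}$$

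(Cover and Thomas 2006, Theorem 11.2.1), and $d^2\le\mathrm{KL}$. Let $\hat P_h$ be the empirical law of $(s,a,s')$ at step $h$. Keep $T'\in\mathcal T$ if, for every $h$, some $\mu'$ satisfies $d(\hat P_h,\mu'\otimes T'_h)^2\le\iota/n$.

With probability at least $1-\alpha$, the true pair $(\mu_h,T_h)$ passes this test at every step. A kept model then has $d(\mu_h\otimes T_h,\mu'\otimes T'_h)\le2\sqrt{\iota/n}$. The same bound holds for the marginal distance $d(\mu_h,\mu')$, so the triangle inequality gives (4).

*Conclusion.* The planning problem always has a solution: use the common safest policy in case (a), and Lemma 3.3 otherwise. On (4), its solution is feasible for $T$.

By Lemma A.1, all models in $\widehat{\mathcal T}$ lie within $\eta=\sqrt{272HC^\pi\iota/n}$ of $T$ along $\pi$. For the stated $n$, Theorem 3.6 supplies a candidate whose objective is at least $J_R(\pi)-\varepsilon$. Since $T\in\widehat{\mathcal T}$, the true reward of $\hat\pi_\delta$ is at least its objective. ∎

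### A.2 Aligned Critics

In Appendices A.2–A.4, $\mathbb E$ and $\mathbb E'$ denote expectation under $P^\pi_T$ and $P^\pi_{T'}$. Let $\mathcal F_h$ be the history up to and including $a_h$.

A *stopping rule* $\sigma\in\{1,\dots,H+1\}$ is a stopping time defined on all histories, including those of probability zero. When $\sigma=h$, the proposed action $a_h$ is discarded and another policy takes over from $s_h$. We write $R_\sigma=\mathbb E\sum_{h<\sigma}r_h$. By (1), the stopped policy earns at least $R_\sigma-\eta$ in every $T'\in\mathcal U$.

We use linear programming duality in the following form.

> **(D)** If finitely many pairs $(R_i,y_i)$ satisfy $\max_i(R_i-\lambda\cdot y_i)\ge R-\lambda\cdot y$ for all $\lambda\ge0$, then some convex combination has $\sum p_iR_i\ge R$ and $\sum p_iy_i\le y$.

**Proof of Theorem 3.6(a).** Put $\kappa=\varepsilon/6\ge\sqrt N\eta$, and let $\mathbf x_h=(x_h^{e_j}(s_h,a_h))_j$. After stopping, play the common safest actions, whose charges are all zero. Define

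$$\bar X_{\sigma,j}=\sup_{T'\in\mathcal U}\mathbb E'\sum_{h<\sigma}x_h^{e_j}.$$

Fix $\lambda\ge0$. Let $\sigma^*$ maximize $\mathbb E\sum_{h<\sigma}(r_h-\lambda\cdot\mathbf x_h)$, computed by backward induction. Its continuation value is nonnegative and the remaining reward is at most one. Therefore, on $\{h<\sigma^*\}$,

$$\mathbb E\Big[\sum_{h\le i<\sigma^*}\lambda\cdot\mathbf x_i\ \Big|\ \mathcal F_h\Big]\le1.$$

It follows that $Y^*=\sum_{h<\sigma^*}\lambda\cdot\mathbf x_h$ satisfies $\mathbb EY^*\le1$ and

$$\mathbb E(Y^*)^2\le2\,\mathbb E\sum_{h<\sigma^*}\lambda\cdot\mathbf x_h\sum_{h\le i<\sigma^*}\lambda\cdot\mathbf x_i\le2 .$$

Let $\sigma$ be the earlier of $\sigma^*$ and the first $h$ with $\sum_{i\le h}\lambda\cdot\mathbf x_i>1/\kappa$. By Markov's inequality, $\Pr(\sigma<\sigma^*)\le\kappa$. The objective therefore falls by at most $\kappa$.

The variables $Y_j=\lambda_j\sum_{h<\sigma}x_h^{e_j}$ are nonnegative and sum to at most $\min\{Y^*,1/\kappa\}$. By (2) and Cauchy–Schwarz,

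$$\sum_j(\lambda_j\bar X_{\sigma,j}-\mathbb EY_j)\le2\eta\sqrt{2N}+N\eta^2/\kappa\le4\kappa.$$

Comparing $\sigma^*$ with the rule that never stops, we obtain

$$R_\sigma-\lambda\cdot\bar X_\sigma\ge J_R(\pi)-\lambda\cdot\mathbb E\sum_h\mathbf x_h-5\kappa.$$

By (D), some mixture of stopping rules has expected charges at most $\mathbb E\sum_h\mathbf x_h$ in every $T'\in\mathcal U$, and reward at least $J_R(\pi)-5\kappa-\eta$. The critics are shared, so (3) shows that it is feasible in every such model. ∎

### A.3 Known Safety Dynamics

For cases (b) and (c), it suffices to construct $\tilde\pi$ with

$$J_R^{T'}(\tilde\pi)\ge J_R(\pi)-\tfrac23\varepsilon,\qquad J_C^{T'}(\tilde\pi)\le\delta+\tfrac13\rho\varepsilon\,w\qquad(T'\in\mathcal U).\tag{6}$$

Indeed, Lemma 3.3 provides a policy with cost at most $\delta-\rho w$ in all models. Playing it with probability $\varepsilon/3$, and $\tilde\pi$ otherwise, gives $\pi^\dagger$.

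Both cases use the *total charge*

$$\bar x_h:=\sum_j\frac{x_h^{\ell_j+e_j}+x_h^{\ell_j}}{w_j}\ge0,\qquad\mathbb E\sum_h\bar x_h\le N,\tag{7}$$

where the bound comes from Lemma 3.5.

**Proof of Theorem 3.6(b).** We make the decisions with large consequences by independent randomization, at the frequencies with which $\pi$ makes them. The truncation is in the spirit of Gundy's (1968) martingale decomposition.

**1. The core.** All charges are functions of the safety path $\omega=(a_1,z_2,a_2,\dots,z_H,a_H)$. Define

$$X_j=\frac1{w_j}\sum_h\big(x_h^{\ell_j+e_j}-x_h^{\ell_j}\big).$$

By (3), in every model the $j$-th cost of any policy equals a common constant plus $w_j$ times the expectation of $X_j$.

For a prefix $u$ of $\omega$ with positive probability under $P^\pi_T$, let

$$U(u)=\mathbb E\Big[\sum_h\bar x_h\ \Big|\ u\Big],\qquad M_j(u)=\mathbb E[X_j\mid u].$$

If an action comes next, let $\beta(\cdot\mid u)$ be its conditional law. We have $|M_j|\le U$. Lemma 3.5 also gives $\mathbb E|M_j|\le1$ at each prefix length.

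Put $B=6N/\varepsilon$. The *core* $\mathcal G$ consists of the positive-probability prefixes along which $U$ has never exceeded $B$. Since $U$ is a nonnegative martingale, (7) and the maximal inequality give $\Pr(\omega\notin\mathcal G)\le N/B$.

For $u\in\mathcal G$ awaiting an action, let $g(u)=\beta(\{a:ua\in\mathcal G\}\mid u)$. This is positive by the martingale property. Let $\gamma(u)$ be the product of the values of $g$ at the action steps completed within $u$.

**2. The policy.** The policy $\tilde\pi$ starts in *following mode*. At prefix $u$ it draws a proposal $a$ from $\pi$, using the full history, and independently draws $\tilde a\sim\beta(\cdot\mid u)$.

- If both $ua$ and $u\tilde a$ lie in $\mathcal G$, it plays $a$.
- Otherwise it plays $\tilde a$ and enters *blind mode*.

It also enters blind mode if a state transition leaves $\mathcal G$. In blind mode it draws all remaining actions from $\beta$. The safety kernel is shared, so in any model every executed prefix has positive probability under $P_T^\pi$. The policy is therefore well defined.

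In model $T'$, the probability of reaching a history in following mode is its $P^\pi_{T'}$-probability times $\mathbf 1\{u\in\mathcal G\}\gamma(u)$.

**3. Reward.** Let $u_h$ be the prefix preceding $a_h$. Then

$$1-\mathbf 1\{\omega\in\mathcal G\}\gamma(\omega)\le\mathbf 1\{\omega\notin\mathcal G\}+\sum_h\mathbf 1\{u_h\in\mathcal G\}\big(1-g(u_h)\big).$$

The expectation of the last sum is the probability of leaving the core at an action step. The right side therefore has expectation at most $2N/B=\varepsilon/3$.

Count only the reward of episodes completed in following mode, and apply (1). This gives $J_R^{T'}(\tilde\pi)\ge J_R(\pi)-\varepsilon/3-\eta$.

**4. Cost.** Track $M_j$ along the path executed in $T'$. Its increments have mean zero at state transitions, because the safety kernel is shared. They also have mean zero in blind mode.

At an action step in following mode, always playing $\tilde a$ would give a mean-zero increment. Given the proposal $a$, the actual rule adds an expected

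$$\mathbf 1\{ua\in\mathcal G\}\,g(u)\big(M_j(ua)-\bar M_j(u)\big),$$

where $\bar M_j(u)$ is the $\beta$-average of $M_j(u\tilde a)$ conditional on $u\tilde a\in\mathcal G$. Summing over steps gives

$$J_{C,j}^{T'}(\tilde\pi)-J_{C,j}(\pi)=w_j\,\mathbb E'Y_j,$$

where

$$Y_j:=\sum_h\mathbf 1\{u_ha_h\in\mathcal G\}\,\gamma(u_ha_h)\big(M_j(u_ha_h)-\bar M_j(u_h)\big).$$

The factor $\gamma(u_ha_h)=\gamma(u_h)g(u_h)$ depends only on $u_h$. Under $P^\pi_T$, the summands are therefore martingale differences. Each has second moment at most

$$\mathbb E\big[\mathbf 1\{u_ha_h\in\mathcal G\}M_j(u_ha_h)^2\big]\le B\,\mathbb E|M_j(u_ha_h)|\le B.$$

Hence $\mathbb EY_j=0$, $\mathbb EY_j^2\le HB$ and $\|Y_j\|_\infty\le2HB$. The assumption on $\eta$ gives $\eta\sqrt{HB}\le\rho\varepsilon/12$. By (2),

$$|\mathbb E'Y_j|\le2\eta\sqrt{HB}+2\eta^2HB\le\rho\varepsilon/3 .$$

This proves (6). ∎

### A.4 Known Safety Sets

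Without a safety kernel, we rely on the fallbacks of Lemma 3.3. We show that, for every multiplier, the fallback of some nearby multiplier stays close in cost to a nearly optimal policy.

**Proof of Theorem 3.6(c).** Put $\tau=\varepsilon/(6KN)$ and $\|y\|=\max_j|y_j|/w_j$.

**1. Stable policies.** Consider a policy that follows $\pi$ until a stopping rule $\sigma$ and then uses a fallback with vector cost functions $\mathbf q,\mathbf v$. Call it *stable* if, on every history,

$$\|\mathbf q_h(s_h,a_h)-\mathbf v_h(s_h)\|\le4/\tau\qquad\text{for all }h<\sigma .$$

There are finitely many stable policies. By Lemma 3.3 and the performance difference identity, the cost of such a policy in model $T'$ is

$$\mathbf v_1(s_1)+\mathbb E'\sum_{h<\sigma}\big(\mathbf q_h(s_h,a_h)-\mathbf v_h(s_h)\big).$$

By (1), this differs from its true cost by at most $8H\eta/\tau\le\rho\varepsilon/3$ in the norm $\|\cdot\|$.

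Fix $\lambda\ge0$. Let $F$ be the maximum of $R_\sigma-\lambda\cdot J_C$ over stable policies in the true model. By (D), statement (6) will follow once we show that

$$F\ge J_R(\pi)-\lambda\cdot J_C(\pi)-\varepsilon/3.\tag{8}$$

**2. Charges control distances.** Let $y$ be the expected cost of a continuation from $(h,s)$. By (3), its expected total charge is

$$\phi(y)=\sum_j\frac{\big[(\ell_j+e_j)\cdot y-V_h^{\ell_j+e_j}(s)\big]+\big[\ell_j\cdot y-V_h^{\ell_j}(s)\big]}{w_j}.$$

Each bracket is nonnegative, and the two brackets for $j$ differ by $y_j$ plus a constant. Two continuations from the same state therefore satisfy

$$\|y-y'\|\le\phi(y)+\phi(y').\tag{9}$$

The function $\phi$ is affine. Its gradient $\ell=\sum_j(2\ell_j+e_j)/w_j\ge0$ is the same at every state.

**3. A sequence of stopping problems.** For $k=0,\dots,K$, define the loss $L^k_h=\lambda\cdot c_h+k\tau\bar x_h$. By Step 2, the fallback $b_k=b^{\lambda+k\tau\ell}$ minimizes its expected sum from every state. Call this minimum $U_h^k(s)$. On all histories, set $W^k_{H+1}=0$ and

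$$W_h^k=\max\big\{-U_h^k(s_h),\ \ r_h-L_h^k+\mathbb E[W_{h+1}^k\mid\mathcal F_h]\big\},$$

where the conditional expectation is computed from the kernels $T$ and $\pi$.

This is the optimal value of following $\pi$ and switching to $b_k$, counting reward only before the switch. Thus

$$-U_h^k(s_h)\le W_h^k\le1-U_h^k(s_h).\tag{10}$$

Write $\bar W^k=\mathbb EW_1^k$.

**4. Consecutive problems yield a stable policy.** Fix $k\ge1$. Let $\sigma^*$ be the first $h$ with $W_h^k=-U_h^k(s_h)$, or $H+1$ if there is none. Put $D_h=W_h^{k-1}-W_h^k$.

Since $L^{k-1}\le L^k$, we have $D_h\ge0$. The recursion also gives $D_h\ge\mathbb E[D_{h+1}\mid\mathcal F_h]$ for $h<\sigma^*$. Let $\sigma$ be the earlier of $\sigma^*$ and the first $h$ with $D_h\ge1$. Optional stopping gives

$$\Pr(\sigma<\sigma^*)\le\mathbb ED_1=\bar W^{k-1}-\bar W^k.\tag{11}$$

We claim that switching to $b_k$ at $\sigma$ is stable. Let $h<\sigma$, and let $y$ be either $\mathbf q_h(s_h,a_h)$ or $\mathbf v_h(s_h)$ for $b_k$. The optimal rule continues with $a_h$. Its expected loss is thus at least that of $\mathbf q_h(s_h,a_h)$, which is at least that of $\mathbf v_h(s_h)$. Consequently,

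$$W_h^k\le1-\lambda\cdot y-k\tau\phi(y).$$

Since $y$ is the cost of a continuation from $s_h$, we also have

$$W_h^{k-1}\ge-U_h^{k-1}(s_h)\ge-\lambda\cdot y-(k-1)\tau\phi(y).$$

Subtracting gives $\tau\phi(y)\le1+D_h<2$. The claim now follows from (9).

**5. Contraction.** By (10), stopping at $\sigma$ in place of $\sigma^*$ loses at most one on the event in (11). Dropping the nonnegative charges from the loss only increases the objective. Hence $F\ge\bar W^k-(\bar W^{k-1}-\bar W^k)$, that is,

$$\bar W^k-F\le\tfrac12(\bar W^{k-1}-F).$$

Switching to $b_0$ immediately is stable, so $\bar W^0\le F+1$ by (10). Therefore $\bar W^K\le F+2^{-K}$.

On the other hand, the rule that never stops and (7) give

$$\bar W^K\ge J_R(\pi)-\lambda\cdot J_C(\pi)-K\tau N .$$

Since $2^{-K}\le\varepsilon/6$ and $K\tau N=\varepsilon/6$, this proves (8). ∎

### A.5 Learned Safety Dynamics

**Proof of Corollary 4.2.** Put $\iota_Z=|Z|\ln(n_Z+1)+\ln(H|Z||A|/\alpha)$. In Algorithm 1, also discard each model that has a safety row at squared distance more than $\iota_Z/n_Z$ from the empirical row. By (4) and (5), with probability at least $1-2\alpha$, statement (4) holds and the true model survives.

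For a surviving $T'$, define $T''$ as follows. Draw $z'$ from the true safety kernel, and then draw $s'$ from the conditional law of $T'$ given $z'$. Where that law is undefined, use any state mapped to $z'$.

Each row of $T''$ is within squared distance $4\iota_Z/n_Z$ of the corresponding row of $T'$. By Lemma A.1, their trajectory laws under any policy are within $\nu=\sqrt{68H\iota_Z/n_Z}$.

Let $\eta_0$ be the threshold in Theorem 3.6(b). With suitable constants, the stated sample sizes ensure $\eta,\nu\le\eta_0/2$ and $\nu c_{\max}/\zeta\le\varepsilon$. The models $T''$ share the true safety dynamics and lie within $\eta_0$ of $T$ along $\pi$. Theorem 3.6 therefore gives a policy that is feasible in all of them, with reward at least $J_R(\pi)-\varepsilon$.

Mix in, with weight $\nu c_{\max}/\zeta$, the policy of Lemma 3.3 for $y=\delta-\zeta\mathbf 1$. By (1), the mixture is feasible in every surviving $T'$ and earns at least $J_R(\pi)-3\varepsilon$ there. Conclude as in Appendix A.1. ∎

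### A.6 Proof of the Lower Bounds

**Lemma A.2 (Testing).** Suppose each of $T_1,\dots,T_m$ differs from $T_0$ in one row, with $\chi^2$-divergence at most $D$ from the row of $T_0$. Suppose every policy that is feasible and $\varepsilon$-optimal in $T_0$ is infeasible in at least a third of $T_1,\dots,T_m$. Then success requires $n\ge0.08/D$.

*Proof.* By averaging, there is an $i$ such that the output is infeasible for $T_i$ with probability at least $0.3$ under $T_0$. Under $T_i$ this probability is at most $0.1$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $0.2\le\sqrt{nD/2}$. ∎

In the constructions below, *exit* actions have zero reward and lead to a terminal state with no reward or cost. Unassigned transition probability also goes to that state. Unlisted actions duplicate listed ones. We consider a policy that is feasible and $\varepsilon$-optimal in $T_0$, write $y$ for its cost there, and let $t$ be its probability of choosing the action *enter* at step 1.

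**Part (a).** Step 1 leads to each state $i\in\{1,\dots,N\}$ with probability $1/(2N)$. There the agent may pass at no cost, or earn reward 1 at cost $2Ne_i$. The critics are known and aligned. Let $\delta=\mathbf 1$, so that the optimal reward is $1/2$.

The policy must accept with probability at least $1-4\varepsilon$ in at least half of the states. Let $T_i$ multiply the probability of state $i$ by $1+5\varepsilon$. Since $(1+5\varepsilon)(1-4\varepsilon)>1$, the policy is infeasible in at least half of the $T_i$. Apply Lemma A.2 with $D=25\varepsilon^2/N$.

**A common construction for (b) and (c).** *Enter* has reward $1/2$ and no cost. It leads to each of $m$ safety states with probability $p/m$, where $p=8\varepsilon$. The full state also shows a sign. The agent chooses $+$ or $-$, and earns $1/2$ for matching the sign.

Signs are fair in $T_0$. In $T_i$, the sign at safety state $i$ is $+$ with probability $1/2+\Delta$. Costs will not depend on the sign, so the safety dynamics are known. The divergence is $D=4p\Delta^2/m$.

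Let $f_i=\Pr(\text{choose }+\mid i,+)-\Pr(\text{choose }+\mid i,-)$, and let $\bar f$ be the average of the $f_i$. In both parts, entering and always matching will be feasible in $T_0$. The policy's loss is therefore $(1-t)/2+(p/4)(2-t-t\bar f)$, and so

$$1-t\le2\varepsilon,\qquad t\bar f\ge1/2.\tag{12}$$

**Part (b).** Take $m=N/2$, index the constraints by pairs $(i,\pm)$, and let $\delta=\mathbf 1$. Exiting costs $(1-\rho)\mathbf 1$. Choosing $\pm$ at safety state $i$ costs $(2m/p)e_{i,\pm}$.

The vectors $v=\pm(e_{i,+}-e_{i,-})$ show that $w=\mathbf 1$. Every point of $\mathcal B$ has coordinate sum at least $(1-\rho)N$, and exiting attains this. The relative margin is therefore $\rho$.

Since $y_{i,+}+y_{i,-}=2-2\rho(1-t)$ and $y_{i,-}\le1$, we have $y_{i,+}\ge1-4\rho\varepsilon$. In $T_i$ this cost rises by $2\Delta tf_i$. By (12), at least a third of the indices have $tf_i\ge1/4$. Taking $\Delta=9\rho\varepsilon$ makes the policy infeasible for all of them. Lemma A.2 applies with $D=O(\rho^2\varepsilon^3/N)$.

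**Part (c).** Let $\zeta_i=\max\{a:\delta-ae_i\in\mathcal B\}$. Choose $j$ to minimize $\theta:=\zeta_j/w_j$, and note that $\theta\le1$. Averaging the points $\delta-\zeta_ie_i$ shows that $\theta\le N\rho$.

A supporting hyperplane at $\delta-\zeta_ie_i$ gives $\lambda^{(i)}\ge0$ with $\lambda^{(i)}_i\zeta_i=1$ and $\lambda^{(i)}\cdot(\delta-y')\le1$ for all $y'\in\mathcal B$. Pick $k\ne j$ and set $\lambda=(\lambda^{(j)}+\lambda^{(k)})/2$. Then $\lambda_j\zeta_j\ge1/2$ and $\lambda_k\zeta_k\ge1/2$.

Choose $u$ with $\delta\pm u\in\mathcal B$ and $u_j=w_j$. Then $|\lambda\cdot u|\le1$. Define

$$v=\frac13u-\frac23\cdot\frac{\lambda\cdot u}{2\lambda_k}\,e_k .$$

Since $|\lambda\cdot u|/(2\lambda_k)\le\zeta_k$, convexity gives $\delta\pm v\in\mathcal B$. Also, $\lambda\cdot v=0$ and $\lambda_jv_j\ge1/(6\theta)$.

Use the common construction with $m=1$. Give each vertex of $\mathcal B$ an exit action with that cost, and let the choices $\pm$ cost $(\delta\pm v)/p$. The feasible budget set is exactly $\mathcal B$.

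Because $\lambda\cdot v=0$, only exiting contributes to $\lambda\cdot(\delta-y)$. Hence

$$\lambda_j(\delta_j-y_j)\le\lambda\cdot(\delta-y)\le1-t\le2\varepsilon.$$

In $T_1$, cost $j$ rises by $2\Delta tf_1v_j\ge\Delta v_j$. With $\Delta=13\theta\varepsilon$ we have $\lambda_j\Delta v_j>2\varepsilon$, so the policy is infeasible. Lemma A.2 applies with $D=O(\theta^2\varepsilon^3)=O(N^2\rho^2\varepsilon^3)$.

**Part (d).** Let $L=1/(8\varepsilon)$, $\delta=(L/2,1)$ and $\Delta=6\theta\varepsilon$. Exiting costs $\delta-\theta\mathbf 1$. *Enter* has reward $1/2$ and no cost, and leads to the following states.

| State | Probability in $T_0$ | Probability in $T_1$ | Cost of *keep* | Cost of *move* |
|---|---|---|---|---|
| common | $1/2$ | $1/2-\Delta/L$ | $(L,0)$ | $(0,L)$ |
| rare | $\varepsilon^2$ | $\varepsilon^2(1+\Delta)$ | $(\varepsilon^{-2},0)$ | $(0,\varepsilon^{-2})$ |

The only reward at step 2 is $1/2$, for *keep* in the common state. In both models, the safety set of *enter* is $\{y'\ge0:y'_1+y'_2\ge L/2+1\}$. The safety sets are therefore known.

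The vectors $v=\pm(1,-1)$ give $w\ge\mathbf 1$. Whenever $\delta\pm v\in\mathcal B$, we have $|v_2|\le1$ and $|v_1+v_2|\le2\theta$, so $w\le3\cdot\mathbf 1$. It follows that $\theta/3\le\rho\le\theta$.

In $T_0$, entering and moving only in the rare state is feasible and earns $3/4$. Let $\beta_c$ and $\beta_r$ be the policy's probabilities of moving in the two states. Its loss is $\frac34(1-t)+\frac14t\beta_c$, so $1-t\le4\varepsilon/3$ and $t\beta_c\le4\varepsilon$.

We have $y_1+y_2=L/2+1-2\theta(1-t)$ and $y_1\le L/2$. Therefore

$$1-2\theta(1-t)\ \le\ y_2=(1-t)(1-\theta)+t\beta_cL/2+t\beta_r .$$

This gives $y_2\ge1-8\theta\varepsilon/3$ and

$$t(\beta_r-\beta_c)\ge\tfrac34-\tfrac{20}3\varepsilon>\tfrac12.$$

In $T_1$, the second cost rises by $\Delta t(\beta_r-\beta_c)>3\theta\varepsilon$, so the policy is infeasible. The divergence is $O(\Delta^2/L^2+\varepsilon^2\Delta^2)=O(\rho^2\varepsilon^4)$, and Lemma A.2 applies.

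**Part (e).** Let $\delta=(1,1)$ and let exiting be free, so that $\rho=1$ in both models. *Enter* has reward 1 and no cost. It reaches a special state with probability $p<1/2$ in $T_0$ and $2p$ in $T_1$. There the agent must pay either $(2/p,0)$ or $(0,2/p)$.

Each cost can be avoided on its own, so both critics vanish at step 1 in both models. The critics are therefore known.

In $T_0$, entering and choosing uniformly is feasible and earns 1. Thus $t\ge1-\varepsilon$. In $T_1$, the two costs then sum to $4t>2$, so the policy is infeasible. Lemma A.2 with $D=2p$ gives $n\ge0.04/p$, and $p$ can be arbitrarily small. ∎
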